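# How quietly can you update your MST?

Claude

*Autonomous unpublished manuscript*

## (Active machines and communication in cluster computing)

## Abstract

Picture a cluster of $k$ machines that maintains the minimum spanning tree (MST) of a changing $n$-vertex graph. The algorithm of Gilbert and Li handles $k$ updates in $O(1)$ rounds, but it tells every machine about every update. How many machines really need to be involved?

We answer this question for edge additions. Suppose that $k\le\sqrt n$, that each machine has $\Theta(n/k)$ words of memory, and that updates arrive in batches of size $b$. With $O(t)$ words of communication per update, where $\log^2k\le t\le k/b$, the optimal number of active machines per batch is $\Theta(b\log(k/b)/\log t)$. All costs are amortized. The algorithm is deterministic. The lower bound is unconditional, and it allows constant error probability, free local computation and polynomially many rounds per batch. In particular, single updates need $\Omega(\log k/\log\log k)$ words, and $O(\log k)$ words suffice for additions. The lower bound also applies to the dynamic Massively Parallel Computation (MPC) model.

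## 1 Introduction

A cluster can maintain a minimum spanning tree in two quite different ways.

It can put all of its machines to work on each change. Gilbert and Li [9] do this in the $k$-machine model [14]: each update is broadcast, and every machine adjusts its own Euler tour labels. This is fast, but an update costs $\Theta(k)$ words of communication, and even a single update involves the whole cluster.

Alternatively, one machine can run a sequential data structure and use the others as its memory [13]. An update then costs $\operatorname{polylog} n$ words, but the computing power of the other machines is wasted.

We ask how quiet the cluster can be if it uses that power. A machine holds a $1/k$ fraction of the graph and can search or rewrite all of it for free. Could each update be settled by a few machines exchanging a few words?

Our main result is that it cannot, and that for edge additions the two costs obey a tight trade-off. Let $k\le\sqrt n$, and give each machine $\Theta(n/k)$ words of memory. With an amortized budget of $O(t)$ words per addition, where $\log^2k\le t\le k$, the optimal amortized number of active machines per addition is
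$$\Theta(\log k/\log t).$$
For batches of size $b\le k/t$, it is $\Theta(b\log(k/b)/\log t)$ per batch.

The algorithm keeps a hierarchy of contracted trees and rebuilds each level periodically. Most of our work goes into the lower bound. We build a stream in which the edge evicted from the MST reveals the value of a composition of random maps, where the larger maps arrive first. A small random sample of the machines receives little information about each map. We prove that the sample's chance of knowing the composition at a random point is then exponentially small in the number of maps. But if an update activates few machines, there is a larger chance that the sample contains all of them.

One may ask what changes when deletions are allowed. The lower bound still holds. We match it for connectivity in forests, for algorithms with zero or very small error, but we do not match it for the fully dynamic MST of a general graph.

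## 2 Background and Related Work

Italiano et al. [13] introduced the dynamic MPC model, which measures rounds, active machines and communication. Their ideal algorithm keeps all three constant. For connectivity and approximate MST on inputs of size $N$, they use $O(1)$ rounds, $O(\sqrt N)$ machines and $O(\sqrt N)$ words. They also simulate sequential algorithms. This gives $O(\log n)$ words per edge addition using dynamic trees [20], and $\operatorname{polylog} n$ words per addition or deletion [12], now also in the worst case [16].

Work on batches has concentrated on rounds. Dhulipala et al. [5] maintain connectivity in $O(1)$ rounds with $n^{\epsilon}$ words per update. Gilbert and Li [9] and Nowicki and Onak [17] maintain an exact MST in $O(1)$ rounds per batch. The round lower bounds in [9, 17] concern batches that exceed the bandwidth of one machine, and the one in [17] is conditional. We know of no earlier superconstant lower bound on the words or machines per MST update in these models.

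For sequential data structures, such bounds are classical [8, 19]. They charge for each memory cell that is read, whereas our machines read their own memories for free. If a whole machine with $n^{\Omega(1)}$ words is treated as one cell, those bounds become trivial.

We borrow several tools.

- Shrinking epochs come from Fredman and Saks [8], and layered graphs that compose maps from Pătraşcu and Demaine [19].
- Sampling machines is an adaptation of cell sampling [18, 15].
- Using weights to make old edges expire is familiar from sliding-window algorithms [4].
- Lemma A.1 is the density-restoring partition of [10, 3], applied repeatedly as in [6].
- The algorithm combines tree clusters [7, 1] with periodic rebuilding [2]. Its closest relative is the high-degree top tree of [17].

The main new ingredient is Lemma 7.3, on compressing a composition of maps online.

## 3 Models and Problems

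### $k$-Machine Model

**Graph distribution:** The graph has $n$ vertices and starts with no edges. Each vertex has a random *home* among $k\le n^{O(1)}$ machines. Updates arrive in batches of size $b$, and each update is delivered to the homes of its endpoints. The lower bound allows any delivery rule that depends only on the update and on shared randomness.

**Communication:** Machines exchange words of $O(\log n)$ bits in synchronous rounds. Local computation is free. Each batch is allotted a fixed number of rounds, which may be any polynomial in $n$. The lower bound needs no bandwidth limit, and the algorithm works with one word per link per round.

**Space restrictions:** Between batches, a machine keeps at most $S$ words. Throughout, $n$ is large, $n^\gamma\le S<n$ for a constant $\gamma>0$, and $b\le S$. We write
$$R=\frac{n}{bS}.$$
For $k\le\sqrt n$ and sparse graphs of small degree, the space allowed in [9] is $S=\Theta(n/k)$, which gives $R=\Theta(k/b)$.

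**Costs:** We count all words communicated, including delivered updates and output. A machine is *active* in a batch if it sends or receives a word during that batch. An amortized bound is a bound on the expected average cost over every fixed stream. Logarithms are in base 2, and hidden constants may depend on the constants of the model.

### Dynamic MST and Dynamic Forests

In the **dynamic MST** problem, weights are distinct and fit in a word. For a disconnected graph, MST means the minimum spanning forest. During each batch, every edge that enters or leaves the MST must be announced by at least one machine, with no false announcements. This is weaker than the requirement in [9] that both homes know the status of an edge.

In the **dynamic forest** problem, edges are added and deleted, and the graph is always a forest. A batch may also ask whether pairs of vertices are connected. These questions count as updates.

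## 4 Preliminaries

### Clusters

A *cluster partition* of a tree $T$ divides its edges into subtrees called *clusters*. Each cluster has two distinct designated vertices, its *ends*. A vertex that lies in two clusters must be an end of both.

The *contraction* of $T$ replaces each cluster by one edge between its ends. A path can enter or leave a cluster only at an end. Hence the contraction is a tree, and its paths correspond, cluster by cluster, to paths of $T$.

**Lemma 4.1.** *There is an integer constant $c$ with the following property. Given a tree with $N\ge1$ edges, a vertex set $X$ and an even $\ell\ge2$, one can find in $O(N)$ time a cluster partition with at most $c(1+|X|+N/\ell)$ clusters, each with at most $\ell$ edges. Each vertex of $X$ is an end of every cluster containing it, and each edge with both endpoints in $X$ is a cluster by itself.*

This is standard [7, 1], and we give a proof in the appendix.

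### Sampling without replacement

The Chernoff bound remains valid without replacement [11, Theorem 4]. We use it in the following form.

**Lemma 4.2.** *Let $W$ be the sum of a uniformly random fixed-size sample, taken without replacement, from a list of numbers in $[0,1]$. If $r\ge6\,\mathbb E W$, then $\Pr[W\ge r]\le2^{-r}$.*

## 5 Dynamic MST: One at a Time

We start with $b=1$, and prove the following.

**Theorem 5.1.** *Suppose $kS\ge n$. Let $2\le g\le\sqrt S$ be an integer, and let $h=\lceil\log_g(n/S)\rceil$. A deterministic algorithm maintains the MST under edge additions with $O(S)$ space per machine, using amortized $O(gh)$ words and $O(h)$ active machines per update.*

### 5.1 Data structures

Join the $n$ vertices by a path of *dummy* edges that are heavier than all real edges. Attach to each vertex a pendant edge, its *handle*. Let $T_0$ be the MST of the resulting graph. The real edges of $T_0$ form the MST of the input.

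Set $\ell=4cg$, which is at most $S$. For $0\le j<h$, we keep a cluster partition of $T_j$ with at most $\ell$ edges per cluster, and we let $T_{j+1}$ be its contraction. Each edge of $T_j$ is labelled with the heaviest edge on the corresponding path of $T_0$.

Define $n_j=\lceil n/g^h\rceil g^{h-j}$. Then $n/g^j\le n_j\le2n/g^j$. Moreover $n_h\le S$, and $n_j>S$ for $j<h$. The structure is stored as follows.

1. Each level $j<h$ has a fixed *pool* of $O(n_j/S)$ machines. Every cluster of $T_j$ is stored whole on one of them, with pointers to and from its edge in $T_{j+1}$.
2. Pool $h$ is a single *leader* machine, which stores $T_h$.
3. The $2n-1$ edges of $T_0$ are numbered, and labels include these numbers. A *directory* on $O(n/S)$ machines maps each number to the location of its edge. We call the directory pool $-1$.

There are $O(n/S)$ pool machines in all, so each real machine plays $O(1)$ of them. The initial structure does not depend on the input.

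### 5.2 Updates

Call an edge of $T_0$ *lifted* if it forms a cluster by itself at every level. A lifted edge belongs to every $T_j$.

**Lemma 5.2.** *An edge can be lifted using $O(1)$ words per level. This adds at most $7c$ edges to each $T_j$, and lifted edges remain lifted.*

*Proof.* Find the edge $e$ through the directory. For $j=0,\dots,h-1$, let $C$ be the cluster of $T_j$ that contains $e$. By induction, $C$ has at most $2\ell$ edges. Its machine applies Lemma 4.1 to $C$, where $X$ consists of the ends of $C$ and the endpoints of $e$. This gives at most $7c$ clusters, one of which is $e$. They stay on the same machine, so no pointer from the level below changes. Only the ends of $C$ could lie in other clusters, so we still have a cluster partition.

In $T_{j+1}$, replace the edge of $C$ by the edges of the new clusters. This takes $O(1)$ words, including pointers. If $j+1<h$, the new edges join the cluster that held the old edge. That cluster keeps its ends and its label, because the new vertices occur nowhere else and the underlying path of $T_0$ is unchanged. It now has at most $\ell+7c\le2\ell$ edges, and it is the next cluster to be split. Other lifted edges are unaffected. ∎

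To add an edge $(u,v)$, we proceed as follows.

1. Forward the edge to the leader, and lift the handles of $u$ and $v$.
2. Now $u$ and $v$ are vertices of $T_h$. The leader reads from the labels the heaviest edge $e$ on the path between them in $T_0$.
3. If $e$ is lighter than $(u,v)$, stop. Otherwise lift $e$ and replace it by $(u,v)$ in every $T_j$. The new edge inherits the number and the storage locations of $e$.
4. Announce the changes to real edges, and send them to the homes of their endpoints.

In step 3, $u$ and $v$ are ends of every cluster containing them, since their handles are clusters. The exchange therefore preserves all cluster partitions and all other labels. By the cycle property, $T_0$ is the new MST. Step 4 also meets the output requirement of [9].

### 5.3 Maintaining the data structures

Lifting makes the trees grow. Two rules control this, for each $j<h$.

**Rebuilding:** After every $n_{j+1}$ updates, recompute the partition of $T_j$ by Lemma 4.1 with $X=\emptyset$, and recompute $T_{j+1}$. Each period divides the preceding one, so the higher levels are rebuilt next, in increasing order. Pack the clusters so that every machine in use holds at most $2S$ edges, and all but one hold at least $S$.

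**Handing over:** A machine of pool $j$ that holds more than $4S$ edges after an update moves whole clusters, with between $S$ and $2S$ edges in total, to an unused machine of its pool.

**Lemma 5.3.** *At all times $|T_j|=O(n_j)$. The splits, rebuilds and handovers at level $j$ involve only pools $j-1$, $j$ and $j+1$. They cost amortized $O(g)$ words and $O(1)$ machine activations per update.*

*Proof.* An update performs at most three lifts. Suppose that $|T_j|\le30c\,n_j$ at all times, as is true for $j=0$. Then
$$|T_{j+1}|\le c+\frac{30c\,n_j}{4g}+21c\,n_{j+1}\le30c\,n_{j+1}.$$
All but one of the machines in use hold at least $S$ edges, so the pools are large enough.

Lemma 5.2 covers the splits. A handover costs $O(S)$ words, including pointers. It decreases the sum of $\max(0,\text{load}-2S)$ over the pool by at least $S$, while an update increases this sum by $O(1)$. Handovers therefore cost amortized $O(1)$ words, and hence $O(1)$ activations.

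For a rebuild, one machine of pool $j$ runs the sequential algorithm, using the pool as its memory. Adjacency lists are formed by radix sort in base $S$, which takes $O(1/\gamma)$ passes. The rebuild, including labels and pointers, costs $O(n_j)$ words. It involves only the $O(gn_j/S)$ machines of the three pools. It happens once per $n_j/g$ updates, so its amortized cost is $O(g)$ words and $O(g^2/S)=O(1)$ activations. ∎

Summing over the levels proves Theorem 5.1. The new MST is known after $O(h)$ rounds, although a rebuild that follows may take much longer.

## 6 Batch Dynamic MST

The updates of a batch can share the upper levels of the structure.

**Theorem 6.1.** *In the setting of Theorem 5.1, suppose $R\ge1$. Batches of $b$ additions can be processed with amortized $O(gh)$ words per update and $O(b(1+\log_gR))$ active machines per batch.*

*Proof.* The leader collects the batch, processes it one update at a time, and reports the net changes. Let $j^*$ be the first level with $n_{j^*}\le bS$. Then $j^*=O(1+\log_gR)$. By Lemma 5.3, the work at levels up to $j^*$ costs amortized $O(b(1+j^*))$ activations per batch. The remaining work involves only the $O(b)$ homes and pools $j^*,\dots,h$. The pool sizes decrease geometrically, so these pools contain $O(b)$ machines. ∎

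## 7 Lower Bounds

We now show that this trade-off is optimal.

**Theorem 7.1.** *Let $R$ be at least a sufficiently large constant, and let $t\ge\log R$. Suppose that an algorithm maintains the MST under batches of $b$ edge additions, and answers each batch correctly with probability at least $2/3$. If it uses amortized at most $t$ words per update and $Q$ active machines per batch, then*
$$Q=\Omega\!\left(\frac{b\log R}{\log t}\right).$$

Set $\beta=\lceil\log R\rceil$ and $L=\lfloor\log R/(6\log\beta)\rfloor$. Both exceed any constant that we need. Let $M$ be the largest multiple of $b$ with $7L\beta^LM\le n$, and put $N_i=M\beta^{L+1-i}$ for $1\le i\le L+1$. Since $\beta^{6L}\le R$,
$$M\ge bS\beta^{4L},\qquad L\le\beta,\qquad L\log\beta=\Theta(\log R).\tag{1}$$

### 7.1 The stream

The stream first adds a path $Z$ with $3LN_1$ edges. It then runs one level-1 phase on a set $V_1$ of $N_1$ new vertices.

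A *level-$i$ phase* is given a set $V_i$ of $N_i$ vertices. It takes a set $V_{i+1}$ of $N_{i+1}$ new vertices, chooses a uniformly random $\beta$-to-one map $f_i:V_i\to V_{i+1}$, and adds the edges $(x,f_i(x))$. If $i<L$, it then runs $\beta$ phases of level $i+1$ on $V_{i+1}$, one after another.

During a level-$L$ phase, the maps of the $L$ running phases form $M$ trees, whose *roots* are the vertices of $V_{L+1}$. The root above $x\in V_1$ is
$$F(x)=f_L(\cdots f_1(x)\cdots).$$
To *tie* a vertex is to join it to the next unused vertex of $Z$. After adding $f_L$, the phase ties every root. It then repeats the following pair of batches $LN_L/b$ times.

- **Query batch:** choose independent uniform vertices $x^1,\dots,x^b\in V_1$, and tie them.
- **Repair batch:** tie $F(x^1),\dots,F(x^b)$.

The edges of $Z$ are the lightest. Each phase owns an interval of weights, and its map takes the bottom of that interval. Its subphases get disjoint intervals above the map, with later subphases lower than earlier ones. Likewise, the ties of a level-$L$ phase lie above its map, with later ties lower than earlier ones.

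There are $\beta^{i-1}$ phases of level $i$. The stream thus has $LN_1$ map edges, $N_1/\beta$ initial ties and $2LN_1$ other ties. Including $Z$, it has at most $7LN_1\le n$ updates and uses at most $n$ vertices. At least one seventh of its batches are query batches. With high probability all degrees are $O(\log^2n)$.

**Lemma 7.2.** *The edges that leave the MST in a query batch are exactly one tie at each root in $\{F(x^1),\dots,F(x^b)\}$.*

*Proof.* Run Kruskal's algorithm before and after the batch. It first accepts $Z$ and the maps of the running phases. Next come the ties of the running level-$L$ phase, and it accepts the newest tie of each of the $M$ trees. These trees and $Z$ now form one component. All remaining edges belong to finished phases, so they are treated identically in the two runs. Before the batch, the newest tie of every tree is at its root. The batch supersedes that tie precisely in the trees containing some $x^j$. ∎

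### 7.2 A note-taking game

A writer sees independent, uniformly random $\beta$-to-one maps $f_i:V_i\to V_{i+1}$, in the order $i=1,\dots,L$. After seeing $f_i$, she writes a note that depends only on $f_1,\dots,f_i$. The note takes at most $2^{a_i}$ values, where
$$a_i=\frac{N_{i+1}\log S}{2L^2}.$$
A reader receives all the notes and independent uniform vertices $x^1,\dots,x^b\in V_1$. He outputs a set $Y$ of at most $b$ roots. The two *win* if $F(x^1),\dots,F(x^b)$ are distinct and all lie in $Y$.

**Lemma 7.3.** *Every strategy wins with probability at most $\beta^{-Lb/6}$.*

The order of the maps matters here. A writer who saw all of them in advance could record $F$ on a $\beta^{-O(1)}$ fraction of $V_1$. Our writer must decide what to keep of each map before she learns which paths will merge later. The proof, in the appendix, allows the notes to be encoded arbitrarily.

### 7.3 Sampling machines

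*Proof of Theorem 7.1.* We may assume $Q\le b\beta$, since otherwise we are done. Choose a uniformly random query batch. Let $f_1,\dots,f_L$ be the maps of its running phases, and let $H$ be its set of active machines.

For $i<L$, *epoch $i$* extends from the start of the running level-$i$ phase to the start of the running level-$(i+1)$ phase. Epoch $L$ extends from the start of the running level-$L$ phase to the start of the chosen batch. Let $W_i$ be the number of words that machines receive in epoch $i$.

The running level-$i$ phase is uniform among $\beta^{i-1}$ disjoint phases. Hence $\mathbb E W_i\le7tLN_i$. Also $\mathbb E|H|\le7Q$. Call the execution *good* if:

1. the chosen batch is answered correctly;
2. $|H|\le70Q$;
3. $W_i\le70tL^2N_i$ for every $i$;
4. the roots $F(x^1),\dots,F(x^b)$ are distinct.

By Markov's inequality, conditions 2 and 3 each fail with probability at most $1/10$. The roots are independent and uniform, so condition 4 fails with probability at most $b^2/M\le1/15$. The execution is therefore good with probability at least $2/5$.

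Form a set $\Sigma$ by sampling each machine independently with probability $\delta=1/(t\beta^7)$. Let $\omega$ denote all the randomness other than $f_1,\dots,f_L$ and $x^1,\dots,x^b$. It includes $\Sigma$, the choice of batch, the homes, the algorithm's coins, and all other maps and queries. Given $\omega$, the execution before epoch 1 is fixed, and the execution through epoch $i$ depends only on $f_1,\dots,f_i$. For each $\omega$ we define a strategy for the game.

**The writer.** Note $i$ has an entry for each machine of $\Sigma$ that receives a word in epoch $i$. If the machine receives at most $S$ words, the entry lists them with their senders and arrival times. Otherwise it gives the machine's memory at the end of the epoch. A note that is too long is replaced by a blank.

**The reader.** If no note is blank, the reader can reconstruct, epoch by epoch, the memory of each machine of $\Sigma$ just before the chosen batch. He simulates these machines on the batch, assuming that no other machine sends anything. He outputs the roots incident to the edges announced as leaving, keeping at most $b$ of them.

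Fix a good execution, and consider the choice of $\Sigma$. We have $H\subseteq\Sigma$ with probability at least $\delta^{70Q}$. Condition on this event. The other machines are still sampled independently. By Markov's inequality, with probability at least $1/2$, the machines of $\Sigma\setminus H$ receive at most
$$2L\delta W_i\le140N_i/\beta^4$$
words in every epoch $i$. By (1), the machines of $H$ contribute at most $70b\beta S\le N_i/\beta^4$ words to each note. Note $i$ then has $O(N_{i+1}\log n/\beta^3)$ bits. This is within the limit, since $L\le\beta$, $\log S\ge\gamma\log n$, and $\beta$ is large.

In that case no note is blank. The simulation is exact because $H\subseteq\Sigma$, so the players win by Lemma 7.2. Averaging Lemma 7.3 over $\omega$ gives
$$\tfrac15\,\delta^{70Q}\le\beta^{-Lb/6}.$$
Thus $Q\log(t\beta^7)=\Omega(bL\log\beta)=\Omega(b\log R)$. Since $\beta\le2t$, the theorem follows. ∎

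### 7.4 Consequences

**Corollary 7.4.** *Let $k\le\sqrt n$ be sufficiently large, and give each machine $\Theta(n/k)$ words of memory, with a sufficiently large constant. The following amortized bounds hold for the MST under edge additions, with error probability at most $1/3$ per batch.*

1. *With $O(t)$ words per update, where $\log^2k\le t\le k/b$, the optimal number of active machines per batch is $\Theta(b\log(k/b)/\log t)$.*
2. *If $b\le k^{1-\epsilon}$ for a constant $\epsilon>0$, then $\Omega(\log k/\log\log k)$ words per update are necessary, and $O(\log k)$ are sufficient.*
3. *For the same $b$, using $O(b)$ active machines per batch requires $k^{\Omega(1)}$ words per update.*

*Proof.* For part 1, combine Theorem 7.1 with Theorem 6.1 for $g=\lfloor\sqrt t\rfloor$, noting that $gh=O(\sqrt t\log k)=O(t)$.

For part 2, the upper bound uses $g=2$. An algorithm that uses at most $\log R$ words per update has $Q=\Omega(b\log R/\log\log R)$, and each word activates at most two machines.

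Part 3 is Theorem 7.1, with $t$ replaced by $\max(t,\log R)$. ∎

The same trade-off holds for a problem with deletions and one-bit answers.

**Theorem 7.5.** *Theorem 6.1 holds for dynamic forests, where the homes additionally store their incident edges. Theorem 7.1 holds for dynamic forests if the error probability per batch is at most $n^{-2b}$.*

*Proof.* For the algorithm, give real edges weight $0$ and dummy edges weight $1$. An addition then evicts a dummy edge. A deletion obtains the edge's number from a home, lifts the edge, and relabels it as a dummy at every level. Two vertices are connected exactly when the path between them has no dummy edge, which the leader checks after lifting their handles. The cost analysis is unchanged.

For the lower bound, omit $Z$ and all ties, and let each phase delete its edges when it finishes. A query batch now asks whether $x^j$ is connected to $F(x^j)$, for $j=1,\dots,b$. Replace condition 1 by the condition that the algorithm would correctly answer the batch $(x^j,y^j)_{j\le b}$ for every tuple $y$ of roots. This fails with probability at most $M^bn^{-2b}\le1/3$.

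The reader tries every tuple $y$. He outputs one whose simulation has all deliveries inside $\Sigma$, sends no word to a machine outside $\Sigma$, and answers "connected" $b$ times. If the execution is good and $H\subseteq\Sigma$, the true tuple passes this test. Moreover, the machines outside $\Sigma$ then stay silent whenever they receive nothing. Every passing simulation is therefore exact, so only the true tuple passes. The rest of the proof is unchanged. ∎

## 8 MPC Model

In the MPC model, $S=\Theta(n^\alpha)$ for a constant $0<\alpha<1$, and updates may be delivered to a coordinator. Theorems 6.1 and 7.1 apply with $R=\Theta(n^{1-\alpha}/b)$. The lower bound holds for any polynomial number of machines, so extra total space does not help.

**Theorem 8.1.** *In this model, consider maintaining the MST under single edge additions, with error probability at most $1/3$ per update. With amortized $O(t)$ words per update, where $\log^2n\le t\le S$, the optimal amortized number of active machines per update is $\Theta(\log n/\log t)$. Every algorithm uses amortized $\Omega(\log n/\log\log n)$ words per update.*

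*Proof.* Here $\log R=\Theta(\log n)$. Argue as in Corollary 7.4. ∎

Taking $\alpha=1/2$ shows that the ideal algorithm of Italiano et al. [13] does not exist for the MST. By Theorem 7.5, it does not exist for connectivity with error probability at most $n^{-2}$ either. For both problems, an algorithm with $O(1)$ rounds and $O(1)$ active machines per round must communicate $n^{\Omega(1)}$ words per update.

## 9 Conclusion

We have determined how many machines must take part in an edge addition, for budgets of at least $\log^2k$ words per update. Free local computation allows costs that depend on $k$ rather than $n$, but it cannot make the communication constant.

Three questions remain. The number of words per addition is known only up to a factor of $\log\log k$. We do not know whether deletions in general graphs can be handled within the same trade-off. Finally, our lower bound becomes trivial as $b$ approaches $k$, so it does not settle the question in [9] about $k^2$ updates in $O(1)$ rounds.

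## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 2005.

[2] J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

[3] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

[4] M. Crouch, A. McGregor, D. Stubbs. Dynamic graphs in the sliding-window model. *ESA*, 2013.

[5] L. Dhulipala, D. Durfee, J. Kulkarni, R. Peng, S. Sawlani, X. Sun. Parallel batch-dynamic graphs: algorithms and lower bounds. *SODA*, 2020.

[6] Y. Dodis, P. Farshim, S. Mazaheri, S. Tessaro. Towards defeating backdoored random oracles: indifferentiability with bounded adaptivity. *TCC*, 2020.

[7] G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.*, 1985.

[8] M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.

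[9] S. Gilbert, L. Li. How fast can you update your MST? *SPAA*, 2020. arXiv:2002.06762.

[10] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[12] J. Holm, K. de Lichtenberg, M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 2001.

[13] G. Italiano, S. Lattanzi, V. Mirrokni, N. Parotsidis. Dynamic algorithms for the massively parallel computation model. *SPAA*, 2019.

[14] H. Klauck, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed computation of large-scale graph problems. *SODA*, 2015.

[15] K. G. Larsen. The cell probe complexity of dynamic range counting. *STOC*, 2012.

[16] S. Meierhans, M. Probst Gutenberg, Y.-C. Yeh. Dynamic connectivity, minimum spanning tree, and 2-edge connectivity with polylogarithmic worst-case update time. arXiv:2610.00491, 2026.

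[17] K. Nowicki, K. Onak. Dynamic graph algorithms with batch updates in the massively parallel computation model. *SODA*, 2021.

[18] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[19] M. Pătraşcu, E. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.

[20] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

## A Omitted proofs

### A.1 Cluster lemma

*Proof of Lemma 4.1.* Root the tree and work upwards. Each child passes to its parent an open piece with fewer than $\ell/2$ edges, together with the edge between them. The parent merges these one at a time, and closes the current union whenever it has at least $\ell/2$ edges. Close any nonempty remainder at the root. This gives $p\le1+2N/\ell$ connected pieces, each with at most $\ell$ edges.

In each piece, mark the vertices that lie in $X$ or in another piece. If there are none, mark any vertex. The pieces and the shared vertices form an incidence tree, so there are at most $2p+|X|$ marks in all. Within each piece, also mark the branching vertices of the subtree spanned by its marks. This at most doubles their number.

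The marks cut that subtree into paths. Each path, together with everything hanging from its inner vertices, becomes a cluster whose ends are the ends of the path. Whatever else hangs from a marked vertex forms one more cluster, whose ends are that vertex and any other of its vertices. There are $O(p+|X|)$ clusters, they have the stated properties, and every step takes linear time. ∎

### A.2 Pinning vertices

We prove Lemma 7.3 in three steps. We may assume that the strategy is deterministic. The first step shows that the notes essentially fix the maps at a few vertices, and reveal little about the rest.

A *partial assignment* $\sigma$ specifies the values of the maps at $|\sigma|$ vertices. We identify it with the event that these values are correct. Set $\lambda=S^{1/L^2}$, so that $\lambda^{N_{i+1}}=2^{2a_i}$.

**Lemma A.1.** *There are successively finer partitions of the space of tuples $(f_1,\dots,f_L)$, indexed by $i=0,\dots,L$, as follows. The class $A_i$ containing a tuple depends only on $f_1,\dots,f_i$, and determines the first $i$ notes. It implies a partial assignment $\rho_i$ on $V_1\cup\dots\cup V_i$, where $\emptyset=\rho_0\subseteq\rho_1\subseteq\cdots$. Moreover:*

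1. *For every partial assignment $\sigma$ on vertices not assigned by $\rho_i$,*
$$\Pr[\sigma\mid A_i]\le\lambda^{i|\sigma|}\Pr[\sigma\mid\rho_i].$$
2. *For $i\ge1$, we have $|\rho_i|-|\rho_{i-1}|\le N_{i+1}$ except with probability at most $2^{-a_i}$.*

*Proof.* Let $A_0$ be the whole space. Given a class $A=A_{i-1}$ with assignment $\rho$, split it according to note $i$. Subdivide each part as follows. While its remainder $B$ is nonempty, choose an inclusion-maximal assignment $\tau$ on the unassigned vertices of $V_1\cup\dots\cup V_i$ such that
$$\Pr[\tau\mid B]\ge\lambda^{i|\tau|}\Pr[\tau\mid\rho]>0.\tag{2}$$
The empty assignment satisfies (2), so $\tau$ exists. Make $B\cap\tau$ a class with assignment $\rho\cup\tau$, and remove it from $B$.

Let $\sigma$ be a nonempty assignment on further vertices of $V_1\cup\dots\cup V_i$. By maximality,
$$\Pr[\tau\cup\sigma\mid B]\le\lambda^{i(|\tau|+|\sigma|)}\Pr[\tau\cup\sigma\mid\rho].$$
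Dividing by (2) gives property 1 for $\sigma$. The later maps are independent of $f_1,\dots,f_i$, so property 1 extends to all $\sigma$.

Property 1 for $A$ gives
$$\Pr[\tau\mid B]\le\frac{\lambda^{(i-1)|\tau|}\Pr[\tau\mid\rho]}{\Pr[B\mid A]}.$$
Together with (2), this yields $\lambda^{|\tau|}\le1/\Pr[B\mid A]$. So $|\tau|>N_{i+1}$ is possible only after $\Pr[B\mid A]$ has fallen below $2^{-2a_i}$. There are at most $2^{a_i}$ parts. Such classes therefore have total probability at most $2^{-a_i}$, given $A$. ∎

Let $P_i$ be the set of vertices assigned by $\rho_i$ but not by $\rho_{i-1}$. If there are more than $N_{i+1}$ of them, put $P_i=\emptyset$ instead. Thus $|P_i|\le N_{i+1}$, and $P_i$ depends only on $f_1,\dots,f_i$. We call the vertices of $P_1\cup\dots\cup P_L$ *pinned*.

### A.3 Few paths are fully pinned

For $x\in V_1$, write $x_1=x$ and $x_{i+1}=f_i(x_i)$. Call $x$ *fully pinned* if $x_1,\dots,x_L$ are all pinned. Let $\varphi$ be the fraction of $V_1$ that is fully pinned.

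**Lemma A.2.** *Except with probability at most $L^2\beta^{-Lb}$, we have $\varphi\le\beta^{-L/5}$.*

*Proof.* For $i,d\ge1$ with $i+d-1\le L$, put $P_{i,d}=P_{i+d-1}\cap V_i$. This set contains at most a $\beta^{-d}$ fraction of $V_i$.

Suppose that $i'=i+2d+2$ is at most $L$. Call $y\in V_{i'}$ *crowded for $(i,d)$* if more than a $6\beta^{-d}$ fraction of its descendants in $V_i$ lie in $P_{i,d}$. We first show that crowded vertices are rare.

Fix $f_1,\dots,f_{i+d-1}$, which fixes $P_{i,d}$. For $u\in V_{i+d}$, let $w(u)$ be the fraction of its descendants in $V_i$ that lie in $P_{i,d}$. The average of $w$ is at most $\beta^{-d}$. A vertex of $V_{i'}$ has $\beta^{d+2}$ descendants in $V_{i+d}$. It is crowded exactly when their $w$-values sum to more than $6\beta^2$.

Let $s=\lceil N_{i'}\beta^{-L}\rceil$, which is at least $b$ by (1). For a fixed set of $s$ vertices of $V_{i'}$, their descendants form a uniformly random subset of $V_{i+d}$ of size $s\beta^{d+2}$. Its expected $w$-sum is at most $s\beta^2$. By Lemma 4.2, all $s$ vertices are crowded with probability at most $2^{-6s\beta^2}$. There are at most $(e\beta^L)^s\le2^{2s\beta^2}$ such sets. So there are fewer than $s$ crowded vertices, except with probability at most $2^{-4s\beta^2}\le\beta^{-Lb}$.

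Take a union bound over the at most $L^2$ pairs $(i,d)$, and fix maps for which none of these exceptions occurs. The paths that meet a crowded vertex start from at most an $L^2\beta^{-L}$ fraction of $V_1$.

To each remaining fully pinned $x$ we assign a *pattern*. Start at $i_1=1$. Let $d_r$ satisfy $x_{i_r}\in P_{i_r,d_r}$, and set $i_{r+1}=i_r+2d_r+2$. Stop at the first $p$ with $i_{p+1}>L$. The pattern is $(d_1,\dots,d_p)$. Its sum $D$ is at least $L/4$, because $L\le\sum_r(2d_r+2)\le4D$.

Fix a pattern, and reveal the path of a uniform $x$ from its root downwards. The probability that $x_{i_p}\in P_{i_p,d_p}$ is at most $\beta^{-d_p}$. For $r<p$, condition on the path down to a vertex $x_{i_{r+1}}$ that is not crowded. Then $x_{i_r}$ is a uniform descendant of it, and lies in $P_{i_r,d_r}$ with probability at most $6\beta^{-d_r}$. The pattern therefore accounts for at most a $(6/\beta)^D$ fraction of $V_1$.

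At most $2^D$ patterns have sum $D$. As $\beta$ is large,
$$\varphi\le L^2\beta^{-L}+\sum_{D\ge L/4}(12/\beta)^D\le\beta^{-L/5}.\qquad∎$$

### A.4 Other paths cannot be guessed

*Proof of Lemma 7.3.* By (1), $2^{-a_i}\le\beta^{-Lb}$. So, except with probability at most $2L^2\beta^{-Lb}$, the final class $A=A_L$ has two properties: its assignment $\rho=\rho_L$ assigns exactly the pinned vertices, and $\varphi\le\beta^{-L/5}$. Condition on such a class. It determines the notes and the set of fully pinned vertices.

Fix $x^1,\dots,x^b$, which fixes $Y$. Let $J$ be the set of indices $j$ for which $x^j$ is not fully pinned. Let $E$ be the event that the roots $F(x^j)$, for $j\in J$, are distinct and lie in $Y$. Winning implies $E$.

Given $\rho$, the event $E$ is a disjoint union of partial assignments, each listing the unpinned steps of these $|J|$ paths. Each has size at most $L|J|$. By Lemma A.1,
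$$\Pr[E\mid A]\le\lambda^{L^2|J|}\Pr[E\mid\rho]=S^{|J|}\Pr[E\mid\rho].\tag{3}$$

Now condition only on $\rho$, and reveal these paths one after another. Call a vertex *lucky* if it lies in $Y$, or if the values in $\rho$ alone lead from it into $Y$. The maps are $\beta$-to-one, so $V_{i+1}$ has at most $b\beta^{L-i}=bN_{i+1}/M$ lucky vertices.

At any moment, at most $b+\sum_{j\ge i}N_{j+1}\le N_i/2$ values of $f_i$ are known. A newly revealed value of $f_i$ therefore equals any given vertex with probability at most $\beta/(N_i/2)=2/N_{i+1}$. Whatever was revealed earlier, a path reveals a new lucky value with probability at most $2Lb/M$.

If $E$ occurs, the paths are disjoint. The last unpinned step of each path is then newly revealed, and its value is lucky. Hence $\Pr[E\mid\rho]\le(2Lb/M)^{|J|}$. By (3) and (1),
$$\Pr[E\mid A]\le(2LbS/M)^{|J|}\le\beta^{-L|J|}.$$

Each $x^j$ is fully pinned with probability $\varphi$, independently of the others. Averaging over them bounds the probability of winning, given $A$, by $(\varphi+\beta^{-L})^b$. In total, the probability of winning is at most
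$$(2\beta^{-L/5})^b+2L^2\beta^{-Lb}\le\beta^{-Lb/6}.\qquad∎$$
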